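\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\hP}{\hat{\Psi}}
\newcommand{\C}{\mathcal{C}}
\title{On the Abin--Gohari Condition in Source Model Key Agreement:\\ A Proof by Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the upper bound $\min_J I(X;Y|J)+I(X,Y;J|Z)$ on the secret key capacity of a finite source. Abin and Gohari proved that it equals $I(X;Y)$ whenever some $T$ satisfies $I(T;Z|X,Y)=I(X;Y|T)=I(T;Z)=0$. We give a simpler proof. Once the channel from $(X,Y)$ to $(Z,J)$ and the law of $Z$ are fixed, the objective minus $I(X;Y)$ is concave in the law of $(X,Y)$. It is nonnegative at product laws, so the theorem follows from Jensen's inequality. When $Z$ is the XOR of two bits, the laws with a given marginal on $Z$ form a rectangle whose corners are product laws, and no further calculation is needed. We also show that, under the same hypothesis on $T$, the sharper inf-max bound of Gohari and Anantharam equals $I(X;Y)$.
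\end{abstract}

\section{Introduction}

In the source model of Maurer \cite{Mau} and Ahlswede and Csisz\'ar \cite{AC}, independent copies of a triple $(X,Y,Z)$ are handed out to Alice, Bob and Eve, one coordinate each. Alice and Bob talk over a public channel and try to agree on a key about which Eve learns almost nothing. The best key rate is denoted by $S(X;Y\|Z)$.

The first upper bounds on this rate were $I(X;Y)$ and $I(X;Y|Z)$. They were improved by the intrinsic information \cite{MW} and by its reduced version \cite{RW}. Gohari and Anantharam \cite{GA} then proved that $S\le\Psi\le\hP$, where
\begin{align}
\Psi(X;Y\|Z)&=\inf_J\ \max_{(U,V)-(X,Y)-(J,Z)} I(X;Y|J)+I(U;J|V)-I(U;Z|V),\label{psi}\\
\hP(X;Y\|Z)&=\min_J\ I(X;Y|J)+I(X,Y;J|Z),\label{psihat}
\end{align}
and the auxiliary receiver $J$ ranges over all channels $P_{J|X,Y,Z}$. A constant $J$ in \eqref{psihat} gives $I(X;Y)$. The objective is not convex in $P_{J|X,Y,Z}$, so it is not obvious how to certify that no other $J$ does better.

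The main theorem of Abin and Gohari \cite[Theorem 1]{AG} provides a certificate: a constant $J$ is optimal in \eqref{psihat} if there is a random variable $T$ with
\begin{equation}\label{wit}
I(T;Z|X,Y)=I(X;Y|T)=I(T;Z)=0.
\end{equation}
Such a $T$ is called a \emph{witness}. Their principal application is that $\Psi(X;Y\|X\oplus Y)=I(X;Y)$ for every pair of bits $X,Y$.

\subsection{Overview of the argument}

\textbf{The existing proofs.} The proof in \cite{AG} couples $T$ and $J$ conditionally independently given the source, and then appeals to an identity among thirteen information terms in five variables. An earlier arXiv version uses the same coupling and a chain of ten equalities and inequalities. These are the only proofs we know of. The XOR source is then reached indirectly. A witness for $X+Y$ is built from the roots of a quadratic, the eavesdroppers $X+Y$ and $X\oplus Y$ are compared, and the two signs of the covariance are treated separately.

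\textbf{Varying the source.} We hold the channel to $(Z,J)$ fixed and move the law of $(X,Y)$ within the set that preserves $P_Z$. On this set, the objective minus $I(X;Y)$ is a sum of three conditional entropies and an affine function, so it is concave. It is plainly nonnegative when $X$ and $Y$ are independent. Condition \eqref{wit} says that the source is an average of such points, which finishes the proof. We need no joint law of $T$ and $J$, and no manipulation of information terms containing $T$.

This also explains the XOR example. Fixing the law of $X\oplus Y$ fixes the mass on each diagonal of the $2\times2$ table. The ways of splitting these two masses form a rectangle. At a corner, each diagonal uses a single cell. The two cells share a row or a column, so $X$ or $Y$ is constant and the two are independent. A concave function that is nonnegative at the corners is nonnegative on the whole rectangle.

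\textbf{Related ideas.} The closest work in method is that of Cheng, Yeung, Shen, Shum, Yang and Zhou \cite{CY}. They prove the Zhang--Yeung inequality \cite{ZY} and a generalization by fixing a channel, splitting an information expression into linear terms and conditional entropies, and applying Jensen's inequality in place of the copy lemma. Our proof is an instance of the same principle, for a different expression and on a set where one output marginal is fixed. Reading an auxiliary variable as a convex decomposition is standard \cite{Nair}. For $Z=f(X,Y)$, the description of witnesses as mixtures of product laws is \cite[Lemma 1]{AG}, where it serves to construct witnesses. What we add is the concavity that makes this description a proof, and the use of the corners.

\textbf{Summary.}
\begin{itemize}
\item We prove \cite[Theorem 1]{AG} in full generality by one application of Jensen's inequality.
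\item We give short proofs of its applications \cite[Theorems 2--4]{AG}, in which $Z$ is a function of $(X,Y)$.
\item We recover the quantitative ``weak duality'' form of the theorem. We also show that a witness forces $\Psi=I(X;Y)$ even when $Z$ is not a function of $(X,Y)$.
\end{itemize}
No result of \cite{AG} is used in the proofs. We do not address the conjectures of that paper on $S(X;Y\|Z)$.

Section \ref{sec:main} proves the main theorem and states the applications, whose proofs are in Appendix \ref{app}. Section \ref{sec:more} contains the two complements.

\emph{Notation and conventions:} Alphabets are finite, except that the alphabet of $T$ is unrestricted. Statements about $T=t$ hold for almost every $t$. A Markov chain is written $A-B-C$, and $\delta_a$ is the point mass at $a$. Channels are defined arbitrarily on inputs of probability zero. We use the textbook fact that $H(A|B)$ is concave in the joint law of $(A,B)$. This is the inequality $H(A|B)\ge H(A|B,M)$, with $M$ the index of a mixture.

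\section{Concavity and the optimality of constant $J$}\label{sec:main}

Given $P_{X,Y,Z}$, let $\C$ be the polytope of laws on $\mathcal X\times\mathcal Y$ that the channel $P_{Z|X,Y}$ maps to $P_Z$.

\begin{theorem}[{\cite[Theorem 1]{AG}}]\label{thm:main}
If $P_{X,Y,Z}$ admits a random variable $T$ satisfying \eqref{wit}, then $\hP(X;Y\|Z)=I(X;Y)$.
\end{theorem}

\begin{proof}
Fix $P_{J|X,Y,Z}$. Send $(X,Y)\sim Q$ through the fixed channel $P_{Z|X,Y}P_{J|X,Y,Z}$ and set
\[
G(Q)=I(X;Y|J)-I(X;Y)+I(X,Y;J|Z).
\]
A constant $J$ gives $G=0$, so it suffices to show that $G(P_{X,Y})\ge0$ for every $J$. The two chain rule expansions of $I(X;Y,J)$ give
\begin{equation}\label{three}
I(X;Y|J)-I(X;Y)=I(X;J|Y)-I(X;J)=H(J|X)+H(J|Y)-H(J|X,Y)-H(J).
\end{equation}
Add $I(X,Y;J|Z)=H(J|Z)-H(J|X,Y,Z)$ and use $H(J|Z)-H(J)=H(Z|J)-H(Z)$:
\begin{equation}\label{key}
G(Q)=\underbrace{H(J|X)+H(J|Y)+H(Z|J)}_{\text{concave in }Q}
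-\underbrace{\big(H(J|X,Y)+H(J|X,Y,Z)\big)}_{\text{linear in }Q}
-\underbrace{H(Z)}_{\text{constant on }\C}.
\end{equation}
Thus $G$ is concave on $\C$. By its definition, $G\ge0$ at every product law.

Each $Q_t=P_{X,Y|T=t}$ is a product law, because $I(X;Y|T)=0$. It lies in $\C$, because the other two conditions in \eqref{wit} say that conditioning on $T=t$ changes neither $P_{Z|X,Y}$ nor $P_Z$. Hence
\[
G(P_{X,Y})=G(\mathbb E\,Q_T)\ge\mathbb E\,G(Q_T)\ge0.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:convex}
The proof shows more. The laws in $\C$ for which a constant $J$ minimizes \eqref{psihat} form a convex set, namely the intersection over $J$ of the sets $\{G\ge0\}$. This set contains every product law in $\C$. To apply the result, we therefore only have to write $P_{X,Y}$ as a mixture of product laws in $\C$.
\end{remark}

\begin{remark}
Under the coupling used in \cite{AG}, the gap in Jensen's inequality above is $I(J;T|X)+I(J;T|Y)+I(Z;T|J)$, one term for each concave term of \eqref{key}. These three terms are among those discarded in the identity of \cite{AG}. Concavity explains why they appear and removes the need to find and verify that identity.
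\end{remark}

\subsection{Sources with $Z=f(X,Y)$}

For these sources the two bounds agree. The inequality in the next lemma is from \cite{GA}, and the equality is from \cite{AG}. We include the proof for completeness.

\begin{lemma}\label{lem:order}
For every source, $\Psi\le\hP$. Equality holds if $Z=f(X,Y)$.
\end{lemma}
\begin{proof}
Under the Markov chain in \eqref{psi},
\[
I(U;J|V)-I(U;Z|V)\le I(U;J|V,Z)\le I(U,V;J|Z)\le I(X,Y;J|Z).
\]
If $Z=f(X,Y)$, the pair $U=(X,Y)$, $V=Z$ is admissible and gives equality.
\end{proof}

The following three theorems are proved in Appendix \ref{app}. We write $p_{xy}=P_{X,Y}(x,y)$.

\subsubsection{Two bits}

\begin{theorem}[{\cite[Theorem 2]{AG}}]\label{thm:bin}
Let $X,Y\in\{0,1\}$ have any joint law.
\begin{enumerate}
\item[(a)] If $Z=X\oplus Y$, then $\Psi(X;Y\|Z)=I(X;Y)$.
\item[(b)] If $Z$ is $X+Y$ or $X\wedge Y$, and $\operatorname{Cov}(X,Y)\le0$, then $\Psi(X;Y\|Z)=I(X;Y)$.
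\item[(c)] If $Z$ is $X+Y$ or $X\wedge Y$, and $\operatorname{Cov}(X,Y)>0$, then $\Psi(X;Y\|Z)=0$.
\end{enumerate}
\end{theorem}

\subsubsection{A bit and a trit}

\begin{theorem}[{\cite[Theorem 3]{AG}}]\label{thm:ter}
Let $X\in\{0,1\}$, $Y\in\{0,1,2\}$ and $Z=(X+Y)\bmod2$, with $0<P_Z(0)<1$. Then $\Psi(X;Y\|Z)=I(X;Y)$ provided that
\begin{equation}\label{tercond}
\frac{p_{00}}{P_Z(0)}+\frac{p_{12}}{P_Z(1)}\le1
\qquad\text{and}\qquad
\frac{p_{02}}{P_Z(0)}+\frac{p_{10}}{P_Z(1)}\le1.
\end{equation}
\end{theorem}

\subsubsection{General alphabets}

If $\mathcal X$ or $\mathcal Y$ is a singleton, then $\Psi=I(X;Y)=0$ for every $f$. We exclude this trivial case.

\begin{theorem}[{\cite[Theorem 4]{AG}}]\label{thm:all}
Let $|\mathcal X|,|\mathcal Y|\ge2$. The functions $f$ such that $\Psi(X;Y\|f(X,Y))=I(X;Y)$ for all $P_{X,Y}$ are exactly the constants and, when both alphabets are binary, XOR up to relabeling.
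\end{theorem}

\section{On weak duality and the bound $\Psi(X;Y\|Z)$}\label{sec:more}

Nothing in this section is needed for Theorems \ref{thm:main}--\ref{thm:all}. We first check that the simpler proof also yields the quantitative form of Theorem \ref{thm:main}, which is called weak duality in \cite{AG}.

\begin{proposition}[\cite{AG}]
For every $P_{X,Y,Z,T}$,
\[
I(X;Y)-\hP(X;Y\|Z)\le I(X;Y|T)+I(T;Z)+I(T;Z|X,Y).
\]
\end{proposition}
\begin{proof}
Fix only $P_{J|X,Y,Z}$, and regard $G$ as a function of the law of $(X,Y,Z)$. Expanding $H(J,Z|X,Y)$ in both orders turns \eqref{key} into
\[
G+H(Z)+H(Z|X,Y)=H(J|X)+H(J|Y)+H(Z|J)+H(Z|X,Y,J)-2H(J|X,Y,Z).
\]
The last term is linear, so the right side is concave. Apply Jensen's inequality to the laws $P_{X,Y,Z|T=t}$, and use $G\ge-I(X;Y)$ at each of them:
\[
G(P_{X,Y,Z})+H(Z)+H(Z|X,Y)\ge-I(X;Y|T)+H(Z|T)+H(Z|X,Y,T).
\]
Rearrange and minimize over $J$.
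\end{proof}

In \cite{AG}, conclusions about $\Psi$ are drawn from the equality $\Psi=\hP$ for $Z=f(X,Y)$. A witness in fact determines $\Psi$ for any source, because it can serve as $U$ in the inner maximum.

\begin{proposition}
If $P_{X,Y,Z}$ admits a random variable $T$ satisfying \eqref{wit}, then $\Psi(X;Y\|Z)=I(X;Y)$.
\end{proposition}
\begin{proof}
The product laws in $\C$ form a compact set, and $P_{X,Y}$ is an average of them. It is therefore a finite mixture of them. Let $U$ be the mixture index. Given any $J$, generate $(Z,J)$ from $(X,Y)$ through its channel, so that $U-(X,Y)-(J,Z)$ and $I(U;Z)=0$.

By \eqref{three}, the quantity $I(X;Y|J)-I(X;Y)+H(J)$ is concave in the law of $(X,Y)$. At a product law it is at least $H(J)$. By Jensen's inequality, its value at $P_{X,Y}$ is at least $H(J|U)$. That is,
\begin{equation}\label{mid}
I(X;Y|J)+I(U;J)\ge I(X;Y).
\end{equation}
This $U$ and a constant $V$ in \eqref{psi} give $\Psi\ge I(X;Y)$. Conversely, $\Psi\le\hP\le I(X;Y)$ by Lemma \ref{lem:order}.
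\end{proof}

\begin{remark}
Inequality \eqref{mid} occurs as an intermediate step in the earlier version of \cite{AG}. The observation added here is that it bounds \eqref{psi} directly.
\end{remark}

\appendix
\section{Proofs of the Applications}\label{app}

Here $Z=f(X,Y)$, so $\Psi=\hP$ by Lemma \ref{lem:order}. By Remark \ref{rem:convex}, we have $\Psi=I(X;Y)$ as soon as $P_{X,Y}$ is a mixture of product laws in $\C$. If $Z$ is almost surely constant, point masses give such a mixture. A \emph{cell} is an element of $\mathcal X\times\mathcal Y$.

\subsection{Proof of Theorem \ref{thm:bin}}

(a) We may assume that $Z$ is not constant. For any coupling $\pi$ of $P_{X,Y|Z=0}$ and $P_{X,Y|Z=1}$,
\begin{equation}\label{corners}
P_{X,Y}=\sum_{a\in f^{-1}(0),\ b\in f^{-1}(1)}\pi(a,b)\,\big[P_Z(0)\,\delta_a+P_Z(1)\,\delta_b\big].
\end{equation}
Each bracket lies in $\C$. It is a product law if $a$ and $b$ agree in a coordinate, since that coordinate is then constant. Two cells of $\{0,1\}^2$ with different parities always agree in a coordinate.

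\medskip
The constructions for (b) and (c) are those of \cite{AG}, described with less computation. Recall that the covariance of two bits is the determinant of their probability table, and that it vanishes exactly at product laws.

\medskip
(b) Move mass between the cells $(0,1)$ and $(1,0)$. This traces a segment in $\C$ through $P_{X,Y}$. The determinant equals $p_{00}p_{11}\ge0$ at both ends and is nonpositive at $P_{X,Y}$. By continuity, $P_{X,Y}$ lies between two (possibly equal) product laws on the segment.

\medskip
(c) Let $\theta=p_{01}p_{10}/(p_{00}p_{11})\in[0,1)$. Independently of the source, set $J=0$ with probability $\theta$, and set $J=X\wedge Y$ otherwise. Either choice of $Z$ determines $X\wedge Y$, so $I(X,Y;J|Z)=0$. Given $J=1$, the pair $(X,Y)$ is constant. Given $J=0$, its table is proportional to
\[
\begin{pmatrix}p_{00}&p_{01}\\p_{10}&\theta p_{11}\end{pmatrix},
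\]
which has determinant zero. Thus $I(X;Y|J)=0$ as well, and $\hP=0$.\qed

\subsection{Proof of Theorem \ref{thm:ter}}

Formula \eqref{corners} holds for any binary-valued $f$ with $Z$ not constant. List the cells as
\[
Z=0:\quad(0,0),\ (1,1),\ (0,2);\qquad\qquad Z=1:\quad(1,0),\ (0,1),\ (1,2).
\]
Cells from different lists agree in a coordinate unless one is first in its list and the other is last. For each list, cut $[0,1)$ into three consecutive intervals whose lengths are the conditional probabilities of its cells. Let $\pi$ be the coupling given by a single uniform point of $[0,1)$. By \eqref{tercond}, the first interval of either list is disjoint from the last interval of the other. So every bracket of positive weight in \eqref{corners} is a product law.\qed

\subsection{Proof of Theorem \ref{thm:all}}

Constants and XOR have been treated above. Conversely, suppose that $f$ has the stated property. Call two cells \emph{opposite} if they differ in both coordinates. Then $f$ agrees on opposite cells. Otherwise, the uniform law on two such cells has $I(X;Y)=\log2$, while $J=Z$ gives $\hP\le I(X;Y|Z)=0$.

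For binary alphabets this leaves only the constants and XOR. In the remaining case we may assume that $|\mathcal Y|\ge3$. Any two cells $(x,y)$ and $(x,y')$ then have a common opposite cell, so $f$ is constant on each row. Any two distinct rows contain a pair of opposite cells, so $f$ is constant.\qed

\begin{thebibliography}{9}
\bibitem{Mau} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~733--742, 1993.
\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography. Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~1121--1132, 1993.
\bibitem{MW} U.~M. Maurer and S.~Wolf, ``Unconditionally secure key agreement and the intrinsic conditional information,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, pp.~499--514, 1999.
\bibitem{RW} R.~Renner and S.~Wolf, ``New bounds in secret-key agreement: The gap between formation and secrecy extraction,'' in \emph{EUROCRYPT 2003}, LNCS 2656, pp.~562--577.
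\bibitem{GA} A.~A. Gohari and V.~Anantharam, ``Information-theoretic key agreement of multiple terminals---Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp.~3973--3996, 2010.
\bibitem{AG} H.~Abin and A.~Gohari, ``On the source model key agreement problem,'' arXiv:2502.00294.
\bibitem{CY} F.~Cheng, R.~W. Yeung, Y.~Shen, K.~W. Shum, S.~Yang, and L.~Zhou, ``The Zhang--Yeung inequality via convexity and optimal transport,'' arXiv:2612.41194.
\bibitem{ZY} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, pp.~1440--1452, 1998.
\bibitem{Nair} C.~Nair, ``Upper concave envelopes and auxiliary random variables,'' \emph{Int. J. Adv. Eng. Sci. Appl. Math.}, vol.~5, pp.~12--20, 2013.
\end{thebibliography}

\end{document}
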